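# A Direct Proof of the Adaptive Convergence Rate of GGT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal et al. showed that restarted full-matrix AdaGrad, an idealization of their optimizer GGT, finds an $\varepsilon$-critical point of a smooth non-convex function using $O(\mu^2\sigma^2/\varepsilon^4)$ stochastic gradients, where $\mu$ is the *adaptive ratio*. We prove this theorem, with its original constants and range of parameters, by summing one three-line inequality. The idea is to compare each window of the algorithm with a single gradient step of fixed length. The proof needs no auxiliary lemma and no argument by contradiction, and it also applies when the adaptive ratio is bounded only in expectation.

## 1 Introduction

Stochastic gradient descent finds an $\varepsilon$-critical point of a smooth function with $O(\sigma^2/\varepsilon^4)$ gradient samples [GL13]. On convex problems, adaptive regularization can improve on SGD by a factor that depends on the geometry of the data [DHS11]. Agarwal, Bullins, Chen, Hazan, Singh, Zhang and Zhang [ABC+19] carried this advantage over to non-convex problems. They split the run into windows and apply AdaGrad to a convex subproblem in each.

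The difficulty in the analysis is a mismatch. The error of a window is measured by the *distance* to the minimizer of its subproblem, while the conclusion concerns the *gradient*. The original proof relates each to a third quantity, the suboptimality of the subproblem. This gives a recursion containing a square root, which is resolved by contradiction.

In this paper, we do without the third quantity. We show that, up to a fixed additive term, a window does as well as a step of fixed length along the true negative gradient. The gain from such a step is linear in the gradient norm, so summing over the windows proves the theorem.

### 1.1 Related work

The theorem, the algorithm and the adaptive ratio are due to [ABC+19, Theorems 4.1 and A.2]. Theirs is the closest earlier proof, and the simplest one of the full statement that we know. Their reduction is also used in [FCS+23].

Davis and Grimmer [DG19] and Chen et al. [CYY+19] analyze similar proximal schemes for weakly convex functions. They absorb a distance-dependent error into the strong convexity of the subproblem, and so do we. Their conclusions bound the distance to the subproblem's minimizer. Converting this to a gradient norm loses a factor depending on the subproblem's condition number, so that route does not recover the parameters of the theorem.

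Our comparison point is borrowed from the online-to-non-convex conversion of Cutkosky, Mehta and Orabona [CMO23, Theorem 8], which uses normalized gradients as comparators. They have a regret bound against every point of a ball, whereas the adaptive ratio refers only to the minimizer. We bridge the two by evaluating an upper and a lower Taylor bound at the same auxiliary point, a device familiar from the proof of co-coercivity [Nes04, Theorem 2.1.5].

Other works analyze AdaGrad without restarts [WZMC23, GT26], or reduce non-convex optimization to regret minimization [CH24, HS26]. Their guarantees are not stated in terms of the adaptive ratio, and we use none of them.

## 2 The hard-window algorithm

The method under study is Algorithm 3 of [ABC+19]. It accesses $f:\mathbb R^d\to\mathbb R$ through an unbiased gradient oracle $\widetilde\nabla f$ of variance at most $\sigma^2$.

> **Algorithm 1** (hard-window GGT)
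>
> **Input:** $x_1$, horizon $T$, window length $w$, penalty $\lambda$, AdaGrad parameters $\alpha,\gamma>0$.
>
> For $t=1,\dots,T$:
>
> 1. Set $f_t(x)=f(x)+\lambda\|x-x_t\|^2$ and $u_1=x_t$.
> 2. For $k=1,\dots,w$, set $g_k=\widetilde\nabla f(u_k)+2\lambda(u_k-x_t)$ and
> $$u_{k+1}=u_k-\alpha\Big[\gamma I+\big(\textstyle\sum_{j\le k}g_jg_j^\top\big)^{1/2}\Big]^{-1}g_k.$$
> 3. Set $x_{t+1}=\frac1w\sum_{k=1}^w u_k$.
>
> **Output:** the point $x'$ among $x_1,\dots,x_{T+1}$ with the smallest $\|\nabla f\|$.

## 3 A convergence analysis by direct comparison

### 3.1 The ratio of a window

Let $y_t$ minimize $f_t$. The adaptive ratio of window $t$ divides its error by the standard error scale of SGD:
$$\mu_t=\frac{f_t(x_{t+1})-f_t(y_t)}{\|x_t-y_t\|\cdot\sigma/\sqrt w}.$$
As in [ABC+19], the rate is expressed through an upper bound $\mu$ on these ratios. AdaGrad and the oracle enter both their proof and ours only through $\mu$.

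### 3.2 The guarantee

Here is the result in informal terms. Appendix A has the exact statement and the complete proof.

**Theorem 3.1** ([ABC+19], informal). *If $f$ is smooth and bounded below, Algorithm 1 returns a point with $\mathbb E\|\nabla f(x')\|\le\varepsilon$ after $O(\mu^2\sigma^2/\varepsilon^4)$ oracle calls.*

The original proof is organized around the suboptimality $\Delta_t=f_t(x_t)-f_t(y_t)$. It has three stages before the final summation:

1. A lemma bounds the error of a window by a multiple of $\sqrt{\Delta_t}$.
2. A separate calculation bounds $\Delta_t$ below by a multiple of $\|\nabla f(x_t)\|^2$.
3. Assuming for contradiction that every gradient is large, the second bound is applied twice: once to absorb the square root, and once to measure the remaining progress.

We replace all three stages by one chain of inequalities, which gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+C$$
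for fixed numbers $\eta$ and $C$. Only Taylor's inequality and the telescoping sum are retained from the original. The new estimate holds whether the gradient is large or small, and it is linear, so it can be summed and averaged as it stands.

## 4 Conclusion

The adaptive rate of hard-window GGT follows from comparing each window with one normalized gradient step. The argument applies to any convex solver with a bounded adaptive ratio. It is also sharper than the route through $\Delta_t$: Section A.3 shows that its bound is attained in the limit of a long horizon.

## A The complete analysis

### A.1 Setting: smooth objectives and inexact windows

Assume that $\nabla f$ is $L$-Lipschitz, as it is when $\|\nabla^2f\|_2\le L$. Assume also that $f(x_1)-\inf f\le M$ for some $M>0$. Fix $\lambda>L/2$; at $\lambda=L/2$ the window length prescribed in [ABC+19] is undefined. Write
$$a=2\lambda-L,\qquad b=2\lambda+L,\qquad \delta=\frac{\mu\sigma}{\sqrt w}.$$

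The first-order Taylor remainder of $f$ between $x$ and $z$ is at most $\frac L2\|z-x\|^2$ in absolute value. That of the penalty is exactly $\lambda\|z-x\|^2$. Hence, for all $x$ and $z$,
$$\frac a2\|z-x\|^2\;\le\; f_t(z)-f_t(x)-\langle\nabla f_t(x),z-x\rangle\;\le\;\frac b2\|z-x\|^2. \tag{1}$$

The function $f_t$ is coercive, so its minimizer $y_t$ exists. After clearing the denominator, the condition $\mu_t\le\mu$ reads $e_t\le0$, where
$$e_t=f_t(x_{t+1})-f_t(y_t)-\delta\|x_t-y_t\|. \tag{2}$$

### A.2 The theorem and its proof

**Theorem A.1.** *Let $\varepsilon>0$, and run Algorithm 1 with*
$$T\ge\frac{4M(L+2\lambda)}{\varepsilon^2},\qquad w\ge\frac{16\mu^2\sigma^2(L+2\lambda)}{\varepsilon^2(2\lambda-L)}.$$
*Suppose that $\mu_t\le\mu$ for all $t\le T$, or merely that $\mathbb E\,e_t\le0$ for all $t\le T$. Then*
$$\mathbb E\|\nabla f(x')\|\le\varepsilon.$$

For $\lambda=3L/2$, the thresholds are $T=16LM/\varepsilon^2$ and $w=32\mu^2\sigma^2/\varepsilon^2$. Ignoring rounding, as [ABC+19] do, the number of oracle calls is
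$$Tw=\frac{512\,LM\mu^2\sigma^2}{\varepsilon^4}.$$
Thus Theorem A.1 contains their Theorem A.2, and with it Theorem 3.1.

*Proof.* Define $\eta>0$ by $\frac b2\eta^2=\frac MT+\frac{\delta^2}{2a}$. Given $t$, let $z$ be the point at distance $\eta$ from $x_t$ in the direction $-\nabla f(x_t)$, or in any direction if this vector is zero. Put $s=\|z-y_t\|$, so that $\|x_t-y_t\|\le s+\eta$. Then
$$
\begin{aligned}
f(x_{t+1})-e_t
&\le f_t(y_t)+\delta s+\delta\eta\\
&\le f_t(z)-\tfrac a2s^2+\delta s+\delta\eta\\
&\le f(x_t)-\eta\|\nabla f(x_t)\|+\tfrac b2\eta^2+\tfrac{\delta^2}{2a}+\delta\eta .
\end{aligned}
$$
The first line uses (2) and $f\le f_t$. The second is the lower bound in (1) at $x=y_t$, where $\nabla f_t$ vanishes. The third is the upper bound in (1) at $x=x_t$, where $f_t$ and $f$ have the same value and gradient, together with $\delta s-\frac a2s^2\le\frac{\delta^2}{2a}$.

Average over $t$ and divide by $\eta$. By $f(x_1)-f(x_{T+1})\le M$ and the definition of $\eta$,
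$$\|\nabla f(x')\|\le\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|\le\delta+b\eta+\frac1{\eta T}\sum_{t=1}^Te_t. \tag{3}$$
The last term has nonpositive expectation. The hypotheses give $bM/T\le\varepsilon^2/4$ and $\delta^2\le b\delta^2/a\le\varepsilon^2/16$, so
$$\delta+b\eta=\delta+\sqrt{\frac{2bM}T+\frac{b\delta^2}a}\le\frac\varepsilon4+\sqrt{\frac{\varepsilon^2}2+\frac{\varepsilon^2}{16}}=\varepsilon.\qquad\blacksquare$$

Inequality (3) is deterministic, so $\|\nabla f(x')\|\le\varepsilon$ holds on every individual run with $\max_t\mu_t\le\mu$. Since (3) bounds the average gradient norm, the guarantee in expectation also holds for a uniformly random one of $x_1,\dots,x_T$.

### A.3 Example: the limiting bound is attained

This section is not needed for the theorem. As $T\to\infty$, the bound $\delta+b\eta$ tends to $\delta(1+\sqrt{b/a})$. We show that no smaller limit follows from the assumptions of Section A.1 and $e_t\le0$ alone.

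Work in dimension one, with $s=\delta/a$ and $h=\delta/\sqrt{ab}$. Let $F$ be the continuously differentiable, piecewise quadratic function with $F(0)=F'(0)=0$, with $F''=a$ on $(0,s)$, and with $F''=b$ outside $[0,s]$. Set
$$x_1=s+h,\qquad f(x)=F(x)-\lambda(x-x_1)^2.$$
Then $f''=-L$ on $(0,s)$ and $f''=L$ outside $[0,s]$. So $f'$ is $L$-Lipschitz and, for $L>0$, $f$ is bounded below. Moreover $f_1=F$, $y_1=0$, and
$$f_1(x_1)-f_1(y_1)=\tfrac a2s^2+ash+\tfrac b2h^2=\delta(s+h)=\delta|x_1-y_1|.$$
A solver that never leaves $x_1$ therefore has $e_t=0$ in every window, while
$$|f'(x_1)|=as+bh=\delta\big(1+\sqrt{b/a}\big).$$

This value is unbounded as $a\to0$ with $b$ fixed, and as $b\to\infty$ with $a$ fixed. Any proof that sees the solver only through its adaptive ratio must therefore use both curvature bounds in (1). The proof above uses each once.

For comparison, put $r=\|x_t-y_t\|$. The original proof bounds the progress of a window below by $\Delta_t-\delta r$, and then uses $\Delta_t\ge\frac a2r^2$ and $\Delta_t\ge\frac1{2b}\|\nabla f(x_t)\|^2$. These inequalities permit zero progress at
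$$r=\frac{2\delta}a,\qquad\Delta_t=\frac{2\delta^2}a,\qquad\|\nabla f(x_t)\|=2\delta\sqrt{b/a}.$$
Since $2\sqrt{b/a}>1+\sqrt{b/a}$, no rearrangement of them yields (3).
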